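# The Square Root of the Tail Governs Random Walk Metropolis–Hastings Design for the Mean of a Spherical Unimodal Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk proposals are often designed by minimizing the unit-lag covariance. We determine how small any design can make the asymptotic variance $v$ of the sample mean, per coordinate. Let the target on $\mathbb R^d$ be spherically symmetric and unimodal with finite coordinate variance $\sigma^2$, and put $\Lambda=\int_0^\infty \mathbb P(|X^{(1)}|>y)^{1/2}\,dy$. Every step law has $v+\sigma^2\ge d\Lambda^2/4$. When $\Lambda<\infty$, an explicit unimodal step density has $v+\sigma^2\le 4d\Lambda^2$, and the constant $4$ is best possible in every dimension. For these targets, some ergodic random walk sampler satisfies a $\sqrt N$ central limit theorem for the mean if and only if $\Lambda<\infty$, a condition strictly stronger than finite variance. For Student targets with $\nu\downarrow2$ degrees of freedom and fixed $d$, the best effective sample size per iteration is asymptotic to $(\nu-2)/(8d)$. For the scalar triangular target it is exactly $4/7$, attained only by a two-point step law.

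## I. Introduction

The random walk Metropolis–Hastings (RWMH) algorithm has one design parameter, the law of its steps. When it is used to estimate a mean, its accuracy is measured by the asymptotic variance of the sample mean, or equivalently by the effective sample size (ESS). This quantity involves all lags. Design rules are therefore usually based on a diffusion limit [3] or on a single lag [4].

Zhang and Spall [1] minimized the unit-lag covariance over all symmetric steps for a symmetric unimodal scalar target with distribution function $\Pi$. Their optimum is a two-point law at $\pm2y^*$, where $y^*$ maximizes
$$w(y)=y^2[1-\Pi(y)].$$
They report ESS gains for bimodal approximations of this law, as did Yang and Rodríguez [5], and leave the multi-lag problem for future work. Fill and Janson [2] then proved that the unit-lag correlation is positive for general target and step densities. In the setting of [1] they obtained the sharp bound $1/9$, which limits the ESS to $4/5$ of the run length. Patrón et al. [6] optimized the step shape numerically for the relaxation rate.

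Other work concerns heavy tails. Jarner and Roberts [7] proved convergence rates and central limit theorems (CLTs) for targets with polynomial tails, and showed that heavy-tailed steps improve them. Brešar, Mijatović and Roberts [8] give drift conditions under which the CLT fails for a given chain. Kamatani [9] bounds the performance of all symmetric step laws for certain targets as the dimension tends to infinity. To our knowledge, the order of the smallest attainable asymptotic variance in a fixed dimension has not been determined, nor has the condition for it to be finite.

We answer both questions for spherically symmetric unimodal targets. The unit-lag problem is governed by $\sup w$, whereas the all-lag problem is governed by
$$\Lambda=\int_0^\infty\sqrt{2w(y)}\,\frac{dy}{y}.$$
This is the Lorentz $L^{2,1}$ norm of a coordinate, known in probability from the multiplier CLT [10]. Our lower bound covers all step laws, including atomic and asymmetric ones, and a version of it needs no assumption on the shape of the target. When $\Lambda<\infty$, the bound is matched up to a universal factor by a step length whose density is proportional to the square root of the target's tail.

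One example shows how far apart the two criteria can be. The scalar density
$$\pi_0(x)\propto (e+|x|)^{-3}\log^{-2}(e+|x|)\tag{1}$$
is symmetric and unimodal and has finite variance, so independent sampling satisfies the CLT. Yet every RWMH chain for $\pi_0$ has infinite asymptotic variance for the mean. The same is true for targets whose optimal unit-lag correlation is arbitrarily close to $1/9$.

Section II fixes the setting. Section III proves the lower bounds, and Section IV gives the matching design. Section V treats examples with exact constants. Section VI lists the remaining questions.

## II. Preliminaries

### A. Metropolis–Hastings algorithm

Throughout, $\pi$ is a probability density on $\mathbb R^d$ with finite second moment. A *step law* is any probability measure $Q$ on $\mathbb R^d$. Let $q$ be the density of $Q$ with respect to the average of $Q$ and its reflection through $0$. From $x$, the algorithm draws $Z\sim Q$ and moves to $x+Z$ with probability
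$$\min\Big\{1,\frac{\pi(x+Z)\,q(-Z)}{\pi(x)\,q(Z)}\Big\}.$$
Otherwise it stays at $x$. The resulting chain $(X_t)$ is reversible [11], and we always take $X_0\sim\pi$. We call it *ergodic* if it converges to $\pi$ in total variation from $\pi$-almost every point. Ergodicity is assumed only where stated.

### B. Notation

We write $|\cdot|$ for the Euclidean norm and $\omega_d$ for the volume of the unit ball. For a real random variable $W$, let
$$\Lambda(W)=\int_0^\infty \mathbb P(|W|>y)^{1/2}\,dy .$$
This functional satisfies the triangle inequality [14].

We call $\pi$ *spherical unimodal* if $\pi(x)$ is a nonincreasing function of $|x|$. For $d=1$ this is the class studied in [1], centered at $0$. For such a target, $X\sim\pi$ can be written $X=RU$, with $R=|X|$ independent of the uniform direction $U$. With $X^{(1)}$ denoting the first coordinate, we put
$$S(y)=\mathbb P(|X^{(1)}|>y),\qquad \sigma^2=\operatorname{Var}X^{(1)},\qquad \Lambda=\Lambda(X^{(1)}).$$

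### C. Problem Setup

For a scalar or vector function $F$, the Dirichlet form is
$$\mathcal E(F)=\tfrac12\,\mathbb E|F(X_1)-F(X_0)|^2 .$$
For centered $g\in L^2(\pi)$, let $v_Q(g)=\lim_N N^{-1}\operatorname{Var}\sum_{t<N}g(X_t)\in[0,\infty]$. If $e_g$ is the spectral measure of $g$ for the transition operator, then $v_Q(g)=\int\frac{1+\lambda}{1-\lambda}\,e_g(d\lambda)$. The spectral theorem gives the standard formula (see [12])
$$v_Q(g)+\mathbb Eg(X)^2=2\sup_f\big\{2\,\mathbb E[g(X)f(X)]-\mathcal E(f)\big\}=2\sup_f\frac{\mathbb E[g(X)f(X)]^2}{\mathcal E(f)}.\tag{2}$$
Here $0/0=0$, and by density $f$ may be restricted to bounded functions.

For a spherical unimodal target, let $v(Q)$ be the average of $v_Q$ over the $d$ coordinate functions. Thus $v(Q)=\lim_N N\,\mathbb E|\bar X_N|^2/d$, where $\bar X_N$ is the sample mean. Define
$$\operatorname{eff}(Q)=\sigma^2/v(Q),\qquad v^*=\inf_Q v(Q).$$
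For $d=1$, $\operatorname{eff}(Q)$ is the ESS of [1] divided by the run length. Summing the middle expression in (2) over coordinates and optimizing a scalar multiple gives
$$v(Q)+\sigma^2=\frac2d\,\sup_F\frac{(\mathbb E\langle X,F(X)\rangle)^2}{\mathcal E(F)},\tag{3}$$
where $F$ ranges over bounded maps from $\mathbb R^d$ to $\mathbb R^d$.

For lower bounds we may also use unbounded maps $F(x)=f(|x|)\,x/|x|$ with $f\ge0$ and $\mathcal E(F)<\infty$. Indeed, replacing $f$ by $\min(f,M)$ projects $F$ onto a ball, which does not increase $\mathcal E$. The numerator then converges monotonically as $M\to\infty$. The same applies in (2) to such functions of a centered linear statistic.

## III. Main Results

We first reduce the Dirichlet form to inward moves. Related decompositions appear in [2] and [4].

**Lemma 3.1.** *Let $W=LX-b$, where $L$ is a linear map onto $\mathbb R^k$ and $b\in\mathbb R^k$. Let $\zeta=LZ$, with $Z\sim Q$ independent of $X\sim\pi$. The Dirichlet form of $x\mapsto F(Lx-b)$ is at most*
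$$\mathbb E\big[\,|F(W+\zeta)-F(W)|^2;\ |W+\zeta|<|W|\,\big].$$

*Proof.* Put $W_t=LX_t-b$. For fixed $\zeta\neq0$, the event $|W+\zeta|=|W|$ confines $W$ to a hyperplane, so it is null. Since $(W_0,W_1)$ is exchangeable, the Dirichlet form equals
$$\mathbb E\big[\,|F(W_1)-F(W_0)|^2;\ |W_1|<|W_0|\,\big].$$
Now bound the acceptance probability by $1$. ∎

The next lemma is the main step. It gives one test function whose energy is bounded for every step, whatever its length.

**Lemma 3.2.** *Let $R>0$ have a density. Put $H(r)=\mathbb P(R>r)$ and $r_0=\sup\{r:H(r)>0\}$. For $0<r<r_0$, and $x\in\mathbb R^k$ with $0<|x|<r_0$, define*
$$f(r)=\frac1r\int_0^r\frac{dt}{\sqrt{H(t)}},\qquad F(x)=f(|x|)\frac{x}{|x|},$$
*and set $F=0$ elsewhere. Then $\mathbb E[Rf(R)]=\Lambda(R)$. Moreover, let $u$ be a unit vector and $z\ne0$, and suppose that $c:=-\langle u,z\rangle/|z|>0$. Then*
$$\mathbb E\big[\,|F(Ru+z)-F(Ru)|^2;\ |Ru+z|<R\,\big]\le 8c^2.\tag{4}$$

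*Proof.* The identity follows from Tonelli's theorem. Since $H^{-1/2}$ is nondecreasing, so is $f$, and $f\le H^{-1/2}$.

The left side of (4) is unchanged when $R$ and $z$ are scaled by the same factor, so assume $|z|=2c$. Put $s=|ru+z|$. Then
$$s^2=r^2-4c^2(r-1)=(r-2)^2+4(1-c^2)(r-1).$$
Hence $s<r$ exactly when $r>1$, and we may assume $r_0>1$. For $r>1$ we have $s\ge|r-2|$. With $m(r)=\max(1,r-1)$, it follows that
$$r+s\ge2m(r),\qquad r-s=\frac{4c^2(r-1)}{r+s}\le2c^2\min(1,r-1).\tag{5}$$
The event $s=0$ is null. Let $a\le2$ be the distance between the unit vectors $u$ and $(ru+z)/s$. Then
$$|F(ru+z)-F(ru)|^2=(f(r)-f(s))^2+f(r)f(s)\,a^2.\tag{6}$$

*First term.* We have $0\le f(r)-f(s)\le r^{-1}\int_s^rH^{-1/2}$. By (5) and the inequality $(r-1)/r^2\le1/4$, we also have $(r-s)/r^2\le2c^2/\max(r,2)^2$. Cauchy–Schwarz gives
$$(f(r)-f(s))^2\le\frac{r-s}{r^2}\int_s^r\frac{dt}{H(t)}\le2c^2\int_0^r\frac{dt}{\max(t,2)^2H(t)}.$$
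Taking the expectation at $r=R$ cancels $H(t)$. This term therefore contributes at most
$$2c^2\int_0^\infty\max(t,2)^{-2}\,dt=2c^2 .$$

*Second term.* Since $a\le2$,
$$|z|^2=(r-s)^2+rs\,a^2\ge a^2(r+s)^2/4,$$
which is the Dunkl–Williams inequality. By (5), $a\le2c/m(r)$. The second term of (6) is thus at most $4c^2f(r)^2/m(r)^2$.

Put $\psi=f\sqrt H\in(0,1]$. Since $f'=(H^{-1/2}-f)/r$, integration by parts gives, for $1<b<r_0$,
$$\mathbb E[f(R)^2;\,1<R\le b]=\psi(1)^2-\psi(b)^2+\int_1^b2\psi(1-\psi)\frac{dr}r\le1+\tfrac12\log b .$$
The final bound extends to $b\ge r_0$ by monotone convergence. Now
$$m(r)^{-2}=\int_2^\infty\mathbf 1\{r\le b\}\frac{2\,db}{(b-1)^3},\qquad\int_2^\infty\frac{2\log b}{(b-1)^3}\,db=\log2+\int_2^\infty\frac{db}{b(b-1)^2}=1 .$$
Hence $\mathbb E[f(R)^2/m(R)^2;\,R>1]\le3/2$, and the second term contributes at most $6c^2$. ∎

**Lemma 3.3.** *For a spherical unimodal target, $d\Lambda^2\le2\Lambda(R)^2$.*

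*Proof.* Suppose first that $R=\sum_ja_j\mathbf 1_{A_j}$, with $a_j>0$ and nested events $A_j$ independent of $U$. The triangle inequality gives
$$\Lambda(RU^{(1)})\le\sum_ja_j\,\mathbb P(A_j)^{1/2}\Lambda(U^{(1)})=\Lambda(R)\,\Lambda(U^{(1)}).$$
Monotone approximation extends this to general $R$. It remains to show that $\Lambda(\xi)^2\le2$ for $\xi=\sqrt d\,|U^{(1)}|$.

For $d\le2$ this holds because $\xi\le\sqrt2$. For $d\ge3$ we have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3d/(d+2)\le3$, and $\xi$ has a nonincreasing density. By Khinchine's theorem, $\xi$ is distributed as the product of a uniform variable on $(0,1)$ and an independent variable $V$. Thus $(\mathbb E\xi)^2\le\mathbb EV^2/4=3/4$. By Cauchy–Schwarz,
$$\Lambda(\xi)^2\le\int_0^\infty\frac{dt}{1+t^3}\int_0^\infty(1+t^3)\,\mathbb P(\xi>t)\,dt\le1.21\Big(\frac{\sqrt3}2+\frac34\Big)<2.\qquad∎$$

**Theorem 3.4.** *Let $Q$ be any step law.*

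*(a) Let $\pi$ be any density with finite second moment and mean $\mu$, and let $g(x)=\langle\ell,x-\mu\rangle$ with $\ell\ne0$. Then*
$$v_Q(g)+\operatorname{Var}g(X)\ge\tfrac14\Lambda(g(X))^2 .$$

*(b) If $\pi$ is also spherical unimodal, then*
$$v(Q)+\sigma^2\ge\tfrac12\Lambda(R)^2\ge\tfrac14\,d\Lambda^2 .$$

*Proof.* (a) Let $W=g(X)$, and take $F$ from Lemma 3.2 with $k=1$ and $R=|W|$. Then $\mathbb E[WF(W)]=\Lambda(W)$. Fix $\zeta\ne0$. On the event $|W+\zeta|<|W|$ we have $W=Ru$ with $u=-\operatorname{sgn}\zeta$. Lemma 3.1 and (4) with $c=1$ give $\mathcal E(F\circ g)\le8$. Apply (2).

(b) Take $F$ from Lemma 3.2 with $R=|X|$, so that $\mathbb E\langle X,F(X)\rangle=\Lambda(R)$. Condition on $Z=z\ne0$ and $U=u$. An inward move requires $\langle u,z\rangle<0$, so Lemma 3.1 and (4) give
$$\mathcal E(F)\le8\,\mathbb E\big[(U^{(1)})^2;\ U^{(1)}>0\big]=4/d .$$
Apply (3), and then Lemma 3.3. ∎

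The proof uses only reversibility and the form of the proposal. It therefore covers every reversible acceptance rule.

## IV. Optimal Proposal Design

In this section $\pi$ is spherical unimodal unless stated otherwise. Write $\kappa(x,y)=\min\{\pi(x),\pi(y)\}$. Splitting $\mathbb R^d$ along the hyperplane $|x|=|x+z|$ gives the known overlap formula [4], [1]
$$\int\kappa(x,x+z)\,dx=S(|z|/2).\tag{7}$$

The upper bound is an instance of Thomson's principle for electrical networks [16]. The required flow is supplied by the fact that the gravitational field inside a homogeneous ball is linear.

**Lemma 4.1.** *For every bounded measurable $F:\mathbb R^d\to\mathbb R^d$,*
$$\mathbb E\langle X,F(X)\rangle=\frac1{2\omega_d}\iint\frac{\langle F(x)-F(y),\,x-y\rangle}{|x-y|^d}\,\kappa(x,y)\,dx\,dy .$$

*Proof.* By (7),
$$\iint|x-y|^{1-d}\kappa(x,y)\,dx\,dy=2d\omega_d\,\mathbb E|X^{(1)}|<\infty,$$
so Fubini's theorem applies below.

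Newton's theorem [15, Sec. 9.7] gives, for a centered ball $B$ and $x\in B$,
$$\int_B\frac{x-y}{|x-y|^d}\,dy=\omega_d\,x .$$
Indeed, the shells outside $x$ contribute nothing, and the remaining ball acts as a mass $\omega_d|x|^d$ at the origin. For $d=1$ the identity is immediate.

Now $\kappa(x,y)=\int_0^{\pi(x)}\mathbf 1\{\pi(y)>t\}\,dt$. For $0<t<\pi(x)$, the set $\{\pi>t\}$ is a centered ball containing $x$. Hence, for almost every $x$,
$$\int\frac{x-y}{|x-y|^d}\,\kappa(x,y)\,dy=\omega_d\,x\,\pi(x).$$
Take the inner product with $F(x)$, integrate, and symmetrize in $x$ and $y$. ∎

**Theorem 4.2.** *Let $\pi$ be spherical unimodal with finite variance. Let $Q$ be rotation invariant, with step length of density $p$ on $(0,\infty)$. Then, with $0/0=0$,*
$$v(Q)+\sigma^2\le d\int_0^\infty\frac{S(r/2)}{p(r)}\,dr.\tag{8}$$
*If $\Lambda<\infty$, let $Q_{\rm sq}$ be the rotation invariant step law with*
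$$p(r)=\frac{\sqrt{S(r/2)}}{2\Lambda}.\tag{9}$$
*Then*
$$\tfrac14\,d\Lambda^2\ \le\ v^*+\sigma^2\ \le\ v(Q_{\rm sq})+\sigma^2\ \le\ 4d\Lambda^2.\tag{10}$$
*For $d=1$, the constant $1/4$ can be replaced by $1/2$.*

*Proof.* Assume that the integral in (8) is finite. The step density is $\phi(z)=p(|z|)/(d\omega_d|z|^{d-1})$, and
$$\mathcal E(F)=\tfrac12\iint|F(x)-F(y)|^2\,\phi(x-y)\,\kappa(x,y)\,dx\,dy .$$
Lemma 4.1, Cauchy–Schwarz and (7) give
$$(\mathbb E\langle X,F(X)\rangle)^2\le\frac{\mathcal E(F)}{2\omega_d^2}\int\frac{S(|z|/2)}{|z|^{2d-2}\phi(z)}\,dz=\mathcal E(F)\,\frac{d^2}2\int_0^\infty\frac{S(r/2)}{p(r)}\,dr .$$
Together with (3), this proves (8). For the choice (9), the integral equals $4\Lambda^2$. The lower bounds are Theorem 3.4(b), since $\Lambda(R)=\Lambda$ when $d=1$. ∎

For $d=1$ the design is $\phi(z)\propto\sqrt{1-\Pi(|z|/2)}$. In every dimension its density is nonincreasing in $|z|$. The next corollary therefore limits what bimodal, atomic or asymmetric steps can gain over unimodal ones.

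**Corollary 4.3.** *If $\pi$ is spherical unimodal and $\Lambda<\infty$, then $\operatorname{eff}(Q)\le21\operatorname{eff}(Q_{\rm sq})$ for every step law $Q$.*

*Proof.* As in [2], we use Gauss's inequality $y^2S(y)\le\frac49\sigma^2$ for the symmetric unimodal variable $X^{(1)}$. For $F(x)=x$, Lemma 3.1 gives $\mathcal E(F)\le2\sup_yy^2S(y)\le\frac89\sigma^2$. By (3), $v(Q)+\sigma^2\ge\frac94d\sigma^2$, so
$$v(Q)\ge\Big(1-\frac4{9d}\Big)\big(v(Q)+\sigma^2\big).$$
By Theorems 3.4 and 4.2, the ratio $v(Q_{\rm sq})/v(Q)$ is at most $8\cdot\frac95$ for $d=1$, and at most $16\cdot\frac97$ for $d\ge2$. ∎

To pass to limit theorems, we quote two results for a stationary, ergodic, reversible chain and a centered $g\in L^2(\pi)$. If $v_Q(g)<\infty$, then $N^{-1/2}\sum_{t<N}g(X_t)$ has a normal limit (Kipnis and Varadhan [12]). If this sequence is tight, then $v_Q(g)<\infty$ (Brown, Rosenthal and Zhou [13]).

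**Corollary 4.4.** *Let $\pi$ be any density with finite second moment and mean $\mu$. If some ergodic RWMH chain makes $\sqrt N(\bar X_N-\mu)$ tight, then*
$$\int_0^\infty\mathbb P(|X-\mu|>r)^{1/2}\,dr<\infty.\tag{11}$$
*For a spherical unimodal target, (11) is equivalent to $\Lambda<\infty$. When it holds for such a target, the chain with step law $Q_{\rm sq}$ is ergodic and $\sqrt N\,\bar X_N$ has a normal limit.*

*Proof.* By [13] and Theorem 3.4(a), tightness makes $\Lambda(X^{(i)}-\mu^{(i)})$ finite for every $i$. The triangle inequality gives (11). The equivalence with $\Lambda<\infty$ follows from the same inequality and Lemma 3.3.

Under $Q_{\rm sq}$, accepted moves have a positive density between any two distinct interior points of the support of $\pi$. The chain is thus irreducible and aperiodic, hence ergodic. The normal limit follows from (10), [12] and the Cramér–Wold device. ∎

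## V. Study of Examples

### A. Student targets: the upper constant is sharp

**Theorem 5.1.** *Fix $d$, and let $\pi(x)\propto(\nu+|x|^2)^{-(\nu+d)/2}$. As $\nu\downarrow2$,*
$$\frac{v^*+\sigma^2}{4d\Lambda^2}\to1,\qquad\sup_Q\operatorname{eff}(Q)\sim\operatorname{eff}(Q_{\rm sq})\sim\frac{\nu-2}{8d}.$$
*In particular, no choice of design lowers the constant $4$ in (10), in any dimension.*

*Proof.* Put $\varepsilon=\nu-2$. The density of $R$ is $Ar^{d-1}(\nu+r^2)^{-(\nu+d)/2}$, where $A=A(\nu)$ has a finite positive limit as $\nu\downarrow2$. This density is at most $Ar^{-3-\varepsilon}$. It equals $Ar^{-3-\varepsilon}(1+O(r^{-2}))$ for $r\ge1$, uniformly in $\varepsilon\le1$. Hence
$$\sigma^2=\frac A{d\varepsilon}+O(1),\qquad\mathbb ER^{2+\varepsilon/2}=\frac{2A}\varepsilon+O(1).$$
Conditioning on $U$ and integrating over $r>y/|U^{(1)}|$ gives
$$S(y)\le\frac A{2d}\,y^{-2-\varepsilon},\qquad\mathbb E[R^\varepsilon;\,|X^{(1)}|>y]\le\frac A{2d}\,y^{-2}.\tag{12}$$
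The first bound yields $\Lambda\le1+(2/\varepsilon)\sqrt{A/(2d)}$, so
$$4d\Lambda^2\le(8A+o(1))/\varepsilon^2 .$$

For the reverse inequality take $F(x)=|x|^{\varepsilon/2}x$. On the centered ball of radius $r$, this map is Lipschitz with constant $(1+\varepsilon/2)r^{\varepsilon/2}$. By Lemma 3.1 and (12), every step law satisfies
$$\mathcal E(F)\le(1+\varepsilon/2)^2\sup_{y>0}4y^2\,\mathbb E[R^\varepsilon;\,X^{(1)}>y]\le(1+\varepsilon/2)^2A/d .$$
Now (3) gives $v^*+\sigma^2\ge(8A-o(1))/\varepsilon^2$. The last three members of (10) are therefore all asymptotic to $8A/\varepsilon^2$. Since $\sigma^2\sim A/(d\varepsilon)$, the statement about efficiencies follows. ∎

### B. The triangular target: the two-point design is exactly optimal

For $\pi(x)=(1-|x|)_+$ we have $\sigma^2=1/6$ and $w(y)=y^2(1-y)^2/2$ on $[0,1]$. The design of [1] is thus $Q^*=\frac12(\delta_1+\delta_{-1})$. For this target it also solves the all-lag problem.

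**Theorem 5.2.** *For the triangular target, every step law has $\operatorname{eff}(Q)\le4/7$. Equality holds if and only if $Q=Q^*$.*

*Proof.* The value $4/7$ corresponds to $v+\sigma^2=11/24$.

Under $Q^*$, for bounded $f$ and $\Delta(x)=f(x)-f(x-1)$,
$$\mathbb E[Xf(X)]=\int_0^1x(1-x)\Delta(x)\,dx,\qquad\mathcal E(f)=\frac12\int_0^1\min(x,1-x)\Delta(x)^2\,dx .$$
Cauchy–Schwarz and (2) give
$$v(Q^*)+\sigma^2\le8\int_0^{1/2}x(1-x)^2\,dx=\frac{11}{24}.$$

For the lower bound, let $f$ be the odd function with
$$f(x)=1+6x+16\big(x-\tfrac12\big)_+\qquad(0<x\le1).$$
Then $\mathbb E[Xf(X)]=11/6$. By Lemma 3.1, $\mathcal E(f)\le\mathbb ED(|Z|)$, where $D(h)=0$ for $h\ge2$ and
$$D(h)=\int_{h/2}^1(1-x)\,[f(x)-f(x-h)]^2\,dx\qquad(0\le h<2).$$
We claim that $D(h)\le44/3$, with equality only at $h=1$.

*Case $0\le h<1$.* On the range of integration $x-h\ge-\frac12$, so
$$0\le f(x)-f(x-h)\le2+6h+16\big(x-\tfrac12\big)_+ .$$
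Integrating gives
$$D(h)\le B(h):=\tfrac12(3h+1)^2(2-h)^2+4h+\tfrac83 .$$
We have $B(1)=44/3$ and $B'(h)=4-(3h+1)(2-h)(6h-5)$. The derivative is clearly positive for $h\le5/6$. For $h=1-\eta$ with $0<\eta<1/6$, it equals $4-(4-3\eta)(1+\eta)(1-6\eta)$, which is also positive. Hence $D(h)<44/3$.

*Case $h=1+\eta$ with $0\le\eta<1$.* Here $f(x)-f(x-h)=8+22\eta+16(x-\frac12-\eta)_+$, so
$$D(h)=\tfrac12(4+7\eta-11\eta^2)^2+\tfrac43(5+9\eta)(1-2\eta)_+^3 .$$
For $\eta\le1/2$ this equals
$$\tfrac{44}3-\tfrac{23}2\eta^2+\tfrac{41}3\eta^3-\tfrac{71}2\eta^4,$$
which is less than $44/3$ unless $\eta=0$. For $\eta\ge1/2$ it is at most $\frac12(19/4)^2<44/3$. This proves the claim.

By (2), every $Q$ therefore satisfies
$$v(Q)+\sigma^2\ge\frac{2\,(11/6)^2}{44/3}=\frac{11}{24}.$$
Equality requires $|Z|=1$ almost surely. By the proof of Lemma 3.1, it also requires almost every inward proposal to be accepted. Suppose that $Q(\{1\})>Q(\{-1\})$. Then the inward proposal $x\to x+1$ is rejected with positive probability for all $x$ slightly below $-1/2$. The opposite inequality is excluded in the same way, so $Q=Q^*$. ∎

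The chain with step law $Q^*$ is reducible, but $4/7$ is also the supremum over ergodic chains. Indeed, the step law $(1-\delta)Q^*+\delta\,\mathcal N(0,1)$ gives an ergodic chain whose Dirichlet form is at least $1-\delta$ times that of $Q^*$.

### C. Two failures of the unit-lag criterion

Theorem 5.2 does not extend to the Gaussian, logistic and hyperbolic secant targets simulated in [1]. The loss of irreducibility in the two-point limit is noted there, and the following bound measures its cost.

**Proposition 5.3.** *Let $\pi$ be a symmetric scalar density with finite variance $\sigma^2$ and characteristic function $\chi$. Let $Q=\frac12\mathcal N(h,s^2)+\frac12\mathcal N(-h,s^2)$, and let $\theta>0$ satisfy $e^{i\theta h}=1$. Then*
$$v_Q(x)+\sigma^2\ge\frac{4\chi'(\theta)^2}{\theta^2s^2}.$$

*Proof.* The function $f(x)=\sin\theta x$ has period $h$ and Lipschitz constant $\theta$, so $\mathcal E(f)\le\theta^2s^2/2$. Also $\mathbb E[Xf(X)]=-\chi'(\theta)$. Apply (2). ∎

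Up to scale, the three characteristic functions are $e^{-\theta^2/2}$, $\theta/\sinh\theta$ and $\operatorname{sech}\theta$. Each has a negative derivative on $(0,\infty)$. So at $h=2y^*$ the efficiency is $O(s^2)$ as $s\to0$, while the unit-lag covariance tends to its minimum.

The second failure cannot be repaired by any design. With $\pi_0$ from (1) and $0<\delta\le1$, let
$$\pi_\delta=(1-\delta)\,\mathrm{Unif}[-1,1]+\delta\,\pi_0 .$$
This target is symmetric and unimodal, and $S(y)$ is asymptotic to a positive multiple of $(y\log y)^{-2}$. Hence $\sigma^2<\infty$ and $\Lambda=\infty$. By Theorem 3.4, $\operatorname{eff}(Q)=0$ for every $Q$. By Corollary 4.4, no ergodic RWMH chain makes $\sqrt N\,\bar X_N$ tight.

On the other hand, by (7), steps $\pm4/3$ have unit-lag correlation
$$1-\frac{8\,S(2/3)}{9\sigma^2},$$
which tends to $1/9$ as $\delta\to0$. This is the infimum found in [2] for the whole symmetric unimodal class.

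## VI. Concluding Remarks and Future Work

For spherical unimodal targets with finite variance, the smallest asymptotic variance of the RWMH sample mean has order $d\Lambda^2$, with universal constants. When $\Lambda<\infty$, the square-root design attains this order. It is asymptotically exactly optimal for Student targets as $\nu\downarrow2$.

We have not found the best lower constant in (10). For $d=1$, Theorems 4.2 and 5.2 place it between $1/2$ and $11/6$, since the triangular target has $\Lambda=1/2$. We also do not claim that the factor $21$ in Corollary 4.3 is sharp. Two further problems are to identify the exact optimal step law for the Gaussian target, and to find what must be added to (11) to make it sufficient for asymmetric targets.

## References

[1] J. Zhang and J. C. Spall, "Autocovariance and optimal design for random walk Metropolis–Hastings algorithm," arXiv:2511.10967, 2025.

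[2] J. A. Fill and S. Janson, "Positive autocorrelation at unit lag for stationary random walk Metropolis–Hastings in $\mathbb R^d$," arXiv:2601.19323, 2026.

[3] G. O. Roberts, A. Gelman, and W. R. Gilks, "Weak convergence and optimal scaling of random walk Metropolis algorithms," *Ann. Appl. Probab.*, vol. 7, pp. 110–120, 1997.

[4] C. Sherlock and G. Roberts, "Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets," *Bernoulli*, vol. 15, pp. 774–798, 2009.

[5] Z. Yang and C. E. Rodríguez, "Searching for efficient Markov chain Monte Carlo proposal kernels," *Proc. Natl. Acad. Sci. USA*, vol. 110, pp. 19307–19312, 2013.

[6] A. Patrón, A. D. Chepelianskii, A. Prados, and E. Trizac, "On the optimal relaxation rate for the Metropolis algorithm in one dimension," arXiv:2402.11267, 2024.

[7] S. F. Jarner and G. O. Roberts, "Convergence of heavy-tailed Monte Carlo Markov chain algorithms," *Scand. J. Statist.*, vol. 34, pp. 781–815, 2007.

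[8] M. Brešar, A. Mijatović, and G. Roberts, "Ergodic central limit theorem for subgeometric Markov chains," arXiv:2512.18255.

[9] K. Kamatani, "Rate optimality of random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution," arXiv:1406.5392, 2014.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991, ch. 10.

[11] L. Tierney, "A note on Metropolis–Hastings kernels for general state spaces," *Ann. Appl. Probab.*, vol. 8, pp. 1–9, 1998.

[12] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, pp. 1–19, 1986.

[13] A. Brown, J. S. Rosenthal, and Q. Zhou, "Markov chain CLTs: Resolving open problems," arXiv:2609.07819, 2026.

[14] G. G. Lorentz, "On the theory of spaces $\Lambda$," *Pacific J. Math.*, vol. 1, pp. 411–429, 1951.

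[15] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[16] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.
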